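# The strength of network flow cuts for disjunctive constraints beyond laminar families

Claude

*Autonomous unpublished manuscript*

## Abstract

If every alternative of a disjunctive constraint is a packing polytope given by one laminar family, then the Cayley embedding is described by network cut inequalities, which have 0/1 coefficients on the continuous variables. We determine what such inequalities lose when every alternative is given by $k$ laminar families. Over all dimensions and numbers of alternatives, the worst-case gap is exactly $\inf_{z>0}(1+k/z)\ln(1+z)$. For arbitrary 0/1 packing systems in $n$ variables it is $(1+o(1))\ln n$. If $k\ge2$ and the nonzero coefficients of the continuous variables may differ by a factor $D$, the worst-case gap is $1+(1+o(1))\ln k/(1+\ln D)$ as $kD\to\infty$. Exact separation of the 0/1 inequalities is NP-complete already for $k=2$ and two alternatives, but a polynomial-time procedure attains their worst-case guarantee.

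**Keywords** Disjunctive programming · Embedding formulations · Laminar families · Strength of cutting planes

## 1 Introduction

A disjunctive constraint requires a vector $x$ to lie in one of the polytopes $P_1,\dots,P_m\subseteq\mathbb R^n_{\ge0}$, its *alternatives*. Balas (1985) described the convex hull using a copy of $x$ for each alternative. In general, polynomial-size descriptions need additional variables (Conforti et al., 2020). A cutting plane method can avoid the copies by working with the *Cayley embedding*

$$P^{\rm emb}=\operatorname{conv}\Big(\bigcup_{i=1}^m P_i\times\{\epsilon_i\}\Big),$$

where $\epsilon_i$ is the $i$th unit vector (Vielma, 2018).

Write $x(W)=\sum_{j\in W}x_j$ and $[\![n]\!]=\{1,\dots,n\}$. A *packing polytope* is a set

$$P=\{x\in\mathbb R^n_{\ge0}\mid x(L)\le b_L\ \ \forall L\in\mathcal L\},\tag{1}$$

where the family $\mathcal L$ covers $[\![n]\!]$ and $b_L\ge0$. We call $P$ *$k$-laminar* if $\mathcal L$ is a union of $k$ laminar families. All alternatives in this paper are packing polytopes. With $f_i(W)=\max\{x(W)\mid x\in P_i\}$, the *cut inequalities*

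$$x(W)\le\sum_{i=1}^m f_i(W)\lambda_i,\qquad W\subseteq[\![n]\!],\tag{2}$$

are valid for $P^{\rm emb}$.

Kis and Horváth (2022) showed that if the disjunction has a network flow representation, then (2) describes $P^{\rm emb}$ within $R=\{(x,\lambda)\ge0\mid\sum_i\lambda_i=1\}$. Dobrovoczki and Kis (2024) gave polynomial-time facet separation algorithms for this case. They also proved that their networks represent precisely the 1-laminar alternatives.

One crossing pair of sets can destroy exactness. In $\mathbb R^3_{\ge0}$, let $P_1$ be given by $x_1+x_3\le1$, $x_2+x_3\le1$, and $P_2$ by $x_1+x_2\le1$, $x_3\le0$. The point $(x,\lambda)$ with all five coordinates equal to $1/2$ satisfies (2), but violates the valid inequality $x_1+x_2+2x_3\le2\lambda_1+\lambda_2$. We ask how large the loss can be, and whether larger coefficients repair it.

Let $h_i(a)=\max\{a^\top x\mid x\in P_i\}$. For $D\ge1$, put $A_D=\{0\}\cup[1,D]$ and

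$$Q_D=\Big\{(x,\lambda)\in R\ \Big|\ a^\top x\le\sum_i h_i(a)\lambda_i\ \ \forall a\in A_D^n\Big\}.$$

Thus $Q_1$ is the relaxation given by (2). The parameter $D$ bounds the ratio between nonzero coefficients of $x$. Solvers commonly discard cuts with large coefficient ratios (Dey and Molinaro, 2018). In the spirit of Goemans (1995), define

$$\operatorname{gap}_D=\inf\{\gamma\ge1\mid (x/\gamma,\lambda)\in P^{\rm emb}\ \ \forall(x,\lambda)\in Q_D\}.$$

Let $\Gamma(k,D)$ be the supremum of $\operatorname{gap}_D$ over all disjunctions of $k$-laminar polytopes, with $m$ and $n$ unrestricted.

**Theorem 1** *For every $k\ge1$,*

$$\Gamma(k,1)=\rho_k:=\inf_{z>0}\Big(1+\frac kz\Big)\ln(1+z).$$

The first values are $\rho_1=1$, $\rho_2=2$, $\rho_3\approx2.7456$ and $\rho_4\approx3.2187$.

**Theorem 2** *For all $k\ge2$ and $D\ge1$,*

$$\frac{\ln k}{1+\ln D}\ \le\ \Gamma(k,D)-1\ \le\ \frac{\ln k+\ln(1+\ln k)+1}{1+\ln D}.$$

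*The ratio of $\Gamma(k,D)-1$ to the lower bound tends to 1 as $kD\to\infty$.*

So a guarantee of $1+\varepsilon$ requires $D\ge k^{1/\varepsilon}/e$ for $k\ge2$, whereas $D=1$ is exact for $k=1$. The lower bounds in both theorems hold even if each of the $k$ families consists of pairwise disjoint sets. The next result restricts $m$ or $n$. Let $H_k=1+1/2+\dots+1/k$.

**Theorem 3**

1. *For all $m\ge2$ and $k\ge1$, there are $m$ packing polytopes in dimension $k^{m+1}$, each given by $k$ packing inequalities, with $\operatorname{gap}_1\ge(1-1/m)H_k$.*
2. *The supremum of $\operatorname{gap}_1$ over all disjunctions of packing polytopes in $\mathbb R^n$ is $(1+o(1))\ln n$.*

**Theorem 4** *Let the alternatives be $k$-laminar and given by rational systems (1), and let $(x^*,\lambda^*)\in R$ be rational.*

1. *In polynomial time one can find a violated inequality (2), or conclude that $(x^*/\rho_k,\lambda^*)\in P^{\rm emb}$.*
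2. *Deciding whether some inequality (2) is violated is strongly NP-complete, even if $m=2$, $P_1$ is 2-laminar and $P_2$ is 1-laminar.*

System (2) is a formulation with a common constraint matrix for all alternatives. Conditions for the exactness of such formulations were studied by Balas (1988), Jeroslow (1988), Blair (1990) and Vielma (2019). Exact hulls are also known for unions of polymatroids (Balas et al., 2004) and for certain disjunctions of generalized cross polytopes (Qu and Lee, 2026). We know of no earlier analysis of the gap of (2) outside the exact case.

Several ingredients come from other areas. Crouch and Stubbs (2014) decompose weights into level sets, losing a factor 2 for matchings. Feldman and Haba (2019) group weights at a loss of $O(\log k)$ in $k$-extendible systems. Weight ranges exponential in $1/\varepsilon$ occur in reductions for dynamic matching (Gupta and Peng, 2013; Bernstein et al., 2025). The number $\rho_k$ is known in statistics as the sharp correction factor for the harmonic mean of $k$ dependent p-values (Vovk and Wang, 2020). We borrow the two devices behind that result: the piecewise linear dual functions of Embrechts and Puccetti (2006), and the extremal couplings of Wang and Wang (2011) and Wang et al. (2013). Our contribution is to show that they govern disjunctive formulations, and to extend the analysis to $D>1$.

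Section 2 collects the tools. Upper bounds are proved in Sect. 3 and lower bounds in Sect. 4. Section 5 treats separation, and Sect. 6 lists open questions.

## 2 Background and preliminary results

The proofs of Propositions 1 and 2 are given in Appendix A.

**Proposition 1**

1. *A point $(x,\lambda)\in R$ belongs to $P^{\rm emb}$ if and only if $c^\top x\le\sum_ih_i(c)\lambda_i$ for all $c\ge0$.*
2. *If an inequality is valid for $P^{\rm emb}$ and its positive $x$-coefficients differ by a factor of at most $D$, then it is valid for $Q_D$.*

Consider any network in which the arcs entering the sink have capacities $x_1,\dots,x_n$ and all other capacities are affine in $\lambda$. By the max-flow min-cut theorem, a flow of value $\sum_jx_j$ exists exactly when certain inequalities with 0/1 coefficients on $x$ hold. If these are valid for $P^{\rm emb}$, they are valid for $Q_1$. Hence our lower bounds for $D=1$ apply to all such network relaxations, whatever their size or shape.

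A 1-laminar polytope is a polymatroid. We use the following consequence of the greedy algorithm (Edmonds, 1970). For every ordering of the coordinates, one point of the polytope maximizes all nonnegative objectives that are nonincreasing in this ordering.

Let $\mu$ be the measure on $(0,\infty)$ with density $y^{-2}$, and write $I(g)=\int g\,d\mu$. For measurable $g\ge0$ with $g(0)=0$, a substitution gives

$$\int_0^\infty g(y/t)\,dt=y\,I(g)\qquad(y\ge0).\tag{3}$$

Functions are applied to vectors coordinatewise, and $\|y\|$ denotes the sum of the entries of a vector $y\ge0$. A *marginal* of a measure on $\mathbb R^k_{\ge0}$ is its image under a coordinate projection, restricted to $(0,\infty)$.

**Theorem 5** (Wang and Wang (2011)) *Let $k\ge2$. Suppose a probability distribution on $[y_-,y_+]$ has a nonincreasing density and mean at least $y_-+(y_+-y_-)/k$. Then there are $k$ random variables, each with this distribution, whose sum is constant.*

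**Proposition 2** *For $k\ge2$ there is a measure $\Pi^*$ of total mass $k(\rho_k-1)$ on $\{y\in\mathbb R^k_{\ge0}\mid\|y\|=1\}$ whose marginals all equal one measure $\sigma$. Moreover, $\sigma\le\mu$, with equality on $[1/k,1]$.*

Integrating $\|y\|$ against $\Pi^*$ shows that $\int y\,d\sigma=\rho_k-1$. Therefore

$$\int_{(0,1/k)}y\,d\sigma=\rho_k-1-\ln k.\tag{4}$$

## 3 Upper bounds

We write an arbitrary objective as an integral of vectors with small coefficient ratios. Fix $z>0$, and for $y\ge0$ let

$$\phi(y)=\min\{(y-1)_+,Dz\},\qquad \psi(y)=\begin{cases}\min\{y-k,Dz\}&\text{if }y\ge k+z,\\0&\text{otherwise.}\end{cases}$$

Both functions are nondecreasing, and $\psi/z$ takes values in $A_D$. For $y_1,\dots,y_k\ge0$,

$$\psi\Big(\sum_ry_r\Big)\le\min\Big\{\sum_r(y_r-1)_+,\,Dz\Big\}\le\sum_r\phi(y_r).\tag{5}$$

Integration by parts yields

$$I(\phi)=\ln(1+Dz),\qquad I(\psi)=\frac z{k+z}+\ln\frac{k+Dz}{k+z}.\tag{6}$$

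**Proposition 3** *Let $P\subseteq\mathbb R^n$ be a packing polytope with support function $h$. Suppose that $P$ is $k$-laminar, or that $k=n$. Then for every $c\ge0$,*

$$\int_0^\infty h(\psi(c/t))\,dt\le I(\phi)\,h(c).$$

*Proof* Let $(\eta_L)$ be a basic optimal solution of the dual of $\max\{c^\top x\mid x\in P\}$. It has at most $n$ nonzero entries. Under either hypothesis, its support can thus be partitioned into laminar families $\mathcal L^1,\dots,\mathcal L^k$, some possibly empty. Put $c^r=\sum_{L\in\mathcal L^r}\eta_L\chi_L$, where $\chi_L$ is the incidence vector of $L$. Dual feasibility gives $c\le\sum_rc^r$.

Let $P^r$ be defined by the inequalities of $\mathcal L^r$ and the bounds $0\le x_j\le\max_{L\in\mathcal L}b_L$. This polytope is 1-laminar and contains $P$. As $\phi$ is nondecreasing, one point $v^r\in P^r$ maximizes $\phi(c^r/t)$ over $P^r$ for all $t>0$. By (5),

$$h(\psi(c/t))\le\sum_rh(\phi(c^r/t))\le\sum_r\phi(c^r/t)^\top v^r.$$

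By (3), the integral of the right-hand side is $I(\phi)\sum_r(c^r)^\top v^r$. Finally, $\sum_r(c^r)^\top v^r\le\sum_L\eta_Lb_L=h(c)$. □

**Corollary 1** *Suppose that all alternatives are $k$-laminar, or that $k=n$. Let $c\ge0$. If $(x,\lambda)\in R$ satisfies $a^\top x\le\sum_ih_i(a)\lambda_i$ for all $a=\psi(c/t)$, $t>0$, then*

$$c^\top x\le\frac{I(\phi)}{I(\psi)}\sum_ih_i(c)\lambda_i.$$

*Consequently, $\operatorname{gap}_D\le I(\phi)/I(\psi)$ and $\operatorname{gap}_1\le\rho_k$.*

*Proof* Integrate the assumed inequalities over $t$, using (3) on the left and Proposition 3 on the right. Points of $Q_D$ satisfy the assumption for every $c$, so Proposition 1 bounds the gap. For $D=1$ the ratio equals $(1+k/z)\ln(1+z)$, and $z>0$ is arbitrary. □

**Corollary 2** *The upper bound in Theorem 2 holds. For fixed $k\ge2$, we also have*

$$\limsup_{D\to\infty}\,(\Gamma(k,D)-1)(1+\ln D)\le\ln k.$$

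*Proof* Put $\theta=z/(k+z)$. From (6) and $1+Dz\le k+Dz$ we obtain

$$\Gamma(k,D)-1\le\frac{I(\phi)-I(\psi)}{I(\psi)}\le\frac{\ln(k+z)-\theta}{\theta+\ln(1-\theta+\theta D)}.\tag{7}$$

By concavity of the logarithm, the last denominator is at least $\theta(1+\ln D)$. For $z=k\ln k$,

$$\frac{\ln(k+z)}\theta-1=\ln k+\ln(1+\ln k)+\frac{\ln(1+\ln k)}{\ln k},$$

and the last term is at most 1. This proves the first claim. For fixed $k$ and $z$, (7) bounds the limit superior by $\ln(k+z)$. Now let $z\to0$. □

## 4 Lower bounds

For a single packing polytope, (2) is exact. A gap must therefore come from the interaction of the alternatives. We attach one base polytope to the variables in many different ways, so that no single inequality can exploit the structure of most alternatives.

### 4.1 Disjunctions generated by a base polytope

Let $P_0\subseteq\mathbb R^E$ be a packing polytope with positive right-hand sides. Partition $E$ into nonempty *classes* $E_1,\dots,E_q$. For $\alpha\in\mathbb R^q_{\ge0}$, let

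$$h_0(\alpha)=\max\Big\{\sum_\ell\alpha_\ell\,u(E_\ell)\ \Big|\ u\in P_0\Big\}.$$

Let $N$ be a disjoint union of nonempty finite sets $N_1,\dots,N_q$. A map $\pi:N\to E$ is *class-preserving* if $\pi(N_\ell)\subseteq E_\ell$ for all $\ell$. It defines the packing polytope

$$P_\pi=\{x\in\mathbb R^N_{\ge0}\mid x(\pi^{-1}(L))\le b_L\ \ \forall L\in\mathcal L\}.$$

We write $h_\pi$ and $f_\pi$ for its functions $h_i$ and $f_i$. Taking preimages preserves both disjointness and laminarity. Any $u\in P_0$ supported on $\pi(W)$ can be *lifted* to a point of $P_\pi$ supported on $W$, by assigning $u_e$ to one element of $W\cap\pi^{-1}(e)$.

Our alternatives will be polytopes $P_\pi$. Given $\xi\in\mathbb R^q_{\ge0}$, the *test point* $(x,\lambda)$ has $x_j=\xi_\ell/|N_\ell|$ for $j\in N_\ell$, and uniform $\lambda$. If an objective equals $w_\ell>0$ on each $N_\ell$, its maximum over every $P_\pi$ is at most $h_0(w)$. So if the test point lies in $Q_D$, then

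$$\operatorname{gap}_D\ge w^\top\xi/h_0(w).\tag{8}$$

**Proposition 4** *Suppose that $\alpha^\top\xi\le h_0(\alpha)$ for all $\alpha\in A_D^q$. For every $w>0$ and $\varepsilon\in(0,1)$, some disjunction of polytopes $P_\pi$ has $\operatorname{gap}_D\ge(1-\varepsilon)w^\top\xi/h_0(w)$.*

*Proof* Take $|N_\ell|=s^2$ for a large integer $s$, and use all class-preserving maps. Then $\bar h(a)=\sum_\pi\lambda_\pi h_\pi(a)$ is the expectation of $h_\pi(a)$ when the images $\pi(j)$ are independent and uniform in their classes.

Fix a nonzero $a\in A_D^N$. Let $W_\ell\subseteq N_\ell$ index $s$ largest entries of $a$ on $N_\ell$, and let $\alpha_\ell\in A_D$ be the smallest of these entries. The test point satisfies

$$a^\top x\le\alpha^\top\xi+D\|\xi\|/s.$$

With probability at least $p_s=1-|E|(1-1/|E|)^s$, we have $\pi(W_\ell)=E_\ell$ for all $\ell$. In that event, lifting shows that $h_\pi(a)\ge h_0(\alpha)\ge\alpha^\top\xi$. For every $\pi$ we also have $h_\pi(a)\ge b_{\min}:=\min_Lb_L$, because some $a_j\ge1$. Hence, once $p_s>0$,

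$$a^\top x\le\Big(\frac1{p_s}+\frac{D\|\xi\|}{s\,b_{\min}}\Big)\bar h(a).$$

The factor does not depend on $a$ and tends to 1 as $s\to\infty$. For large $s$, the test point of $(1-\varepsilon)\xi$ is therefore in $Q_D$, and (8) applies. □

### 4.2 A continuous packing problem

Throughout Sects. 4.2 and 4.3, let $k\ge2$ and

$$\gamma=\begin{cases}\rho_k&\text{if }D=1,\\ 1+\ln k/(1+\ln D)&\text{if }D>1.\end{cases}$$

A measure on $\mathbb R^k_{\ge0}$ is *admissible* if each marginal is at most $\mu$. By a *step function* we mean a function that is constant on each of finitely many disjoint intervals $[s,s')$ with $0<s<s'<\infty$, and zero elsewhere.

**Proposition 5** *For every nonzero step function $g$ with values in $A_D$, there is an admissible measure $\Pi$ such that*

$$\int g(\|y\|)\,d\Pi\ge k\gamma\,I(g).$$

*Proof* If $\Pi$ is admissible and $t>0$, then so is $1/t$ times its image under $y\mapsto ty$. Also $I(g(t\,\cdot))=tI(g)$. It is thus enough to prove the claim for $g(t\,\cdot)$, with a scale $t$ of our choice.

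Take $\Pi^*$ and $\sigma$ from Proposition 2. Let $\Pi$ be the sum of

- the measure $\Pi^*$,
- for each $r\in[\![k]\!]$, the image of $\mu$ on $(1,\infty)$ under $y\mapsto y\epsilon_r$, and
- the image of $\mu-\sigma$ on $(0,1/k)$ under $y\mapsto(y,\dots,y)$.

Every marginal of $\Pi$ equals $\mu$. Since $\int_0^{1/k}g(ky)\,d\mu=k\int_0^1g\,d\mu$, we have

$$\frac1k\int g(\|y\|)\,d\Pi=I(g)+(\rho_k-1)g(1)-\frac1k\int_{(0,1/k)}g(ky)\,d\sigma.\tag{9}$$

If $D=1$, scale so that 1 is the smallest point at which $g$ is nonzero. Then $g(1)=1$, $I(g)\le1$, and the last integral vanishes. So (9) is at least $\rho_kI(g)$.

If $D>1$, scale so that $g(y)/y$ attains its maximum at $y=1$. Then $g(ky)\le ky\,g(1)$, and (4) shows that (9) is at least $I(g)+g(1)\ln k$. Let $y_0$ be the smallest point at which $g$ is nonzero. For all $y$ we have $g(y)\le Dg(y_0)\le Dy_0\,g(1)$. Hence

$$I(g)\le g(1)\int_{y_0}^\infty\min\{y,Dy_0\}\,d\mu=g(1)(1+\ln D),$$

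and (9) is again at least $\gamma I(g)$. □

### 4.3 Proofs of Theorems 1 and 2

**Proposition 6** *We have $\Gamma(k,D)\ge\gamma$, even for alternatives given by $k$ families of pairwise disjoint sets.*

*Proof* Fix $\beta>1$, a positive integer $\nu_0$ with $k\beta^{-\nu_0}\le\beta-1$, and a positive integer $q$. Put

$$Y=\{0\}\cup\{\beta^\nu\mid\nu\in\mathbb Z,\ -\nu_0<\nu\le q+1\},$$

$$E_\ell=\{(\ell,p)\mid p\in Y^k,\ \|p\|\ge\beta^{\ell-1}\},\qquad\ell\in[\![q]\!].$$

The base polytope $P_0$ consists of all $u\ge0$ with

$$\sum_{(\ell,p)\in E:\ p_r=y}u_{\ell,p}\le\frac{\beta-1}y\qquad\forall r\in[\![k]\!],\ y\in Y\setminus\{0\}.\tag{10}$$

For fixed $r$ these inequalities have disjoint supports. Every variable occurs in some inequality. Let $w_\ell=\beta^{\ell-1}$. Multiplying (10) by $y$ and summing gives

$$h_0(w)\le k(\beta-1)(q+1+\nu_0).\tag{11}$$

We verify the hypothesis of Proposition 4 for $\xi_\ell=k\gamma(\beta^{-\ell}-\beta^{-\ell-1})$. Let $\alpha\in A_D^q$ be nonzero. Let $g$ equal $\alpha_\ell$ on $[\beta^\ell,\beta^{\ell+1})$ for $\ell\in[\![q]\!]$, and zero elsewhere. Then $\alpha^\top\xi=k\gamma I(g)$. Take $\Pi$ from Proposition 5.

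Consider a vector $y\ge0$ with $\|y\|\in[\beta^\ell,\beta^{\ell+1})$ for some $\ell\in[\![q]\!]$. Replace its entries of size at most $\beta^{-\nu_0}$ by zero, and round the others up to powers of $\beta$. The result $p$ lies in $Y^k$, and

$$\|p\|\ge\beta^\ell-(\beta-1)\ge\beta^{\ell-1}.$$

We assign $y$ to $(\ell,p)\in E_\ell$. Let $u_{\ell,p}$ be the $\Pi$-measure of the vectors assigned to $(\ell,p)$.

An entry rounded to $\beta^\nu$ lies in $(\beta^{\nu-1},\beta^\nu]$, an interval of $\mu$-measure $(\beta-1)\beta^{-\nu}$. Since $\Pi$ is admissible, $u$ satisfies (10). Therefore

$$h_0(\alpha)\ge\sum_\ell\alpha_\ell\,u(E_\ell)=\int g(\|y\|)\,d\Pi\ge\alpha^\top\xi,$$

as required. Now $w^\top\xi=k\gamma q(\beta-1)/\beta^2$. Proposition 4 and (11) give

$$\Gamma(k,D)\ge\frac{\gamma\,q}{\beta^2(q+1+\nu_0)}.$$

Let $q\to\infty$ and then $\beta\to1$. □

Theorem 1 follows from Corollary 1 and Proposition 6, the lower bound being trivial for $k=1$. The two bounds of Theorem 2 follow from Corollary 2 and Proposition 6, since $\rho_k\ge1+\ln k$ by (4).

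The ratio of these bounds tends to 1 as $k\to\infty$, uniformly in $D$. For each fixed $k$, Corollary 2 covers the limit $D\to\infty$. Together these facts prove the last assertion of Theorem 2.

### 4.4 Few alternatives or few variables

For Theorem 3 a simpler base polytope suffices. Given integers $w_1,\dots,w_q\in[\![k]\!]$, let $E_\ell$ consist of the $k$ cyclic intervals of length $w_\ell$ in $\mathbb Z_k$. Intervals with different classes or starting points count as different elements. Put

$$P_0=\Big\{u\ge0\ \Big|\ \sum_{e\ni r}u_e\le1\ \ \forall r\in\mathbb Z_k\Big\}.$$

Adding the $k$ inequalities shows that $h_0(w)\le k$. The vector equal to $1/w_\ell$ on $\pi(W)\cap E_\ell$ and zero elsewhere lies in $P_0$. Lifting it gives

$$f_\pi(W)\ge|\pi(W)\cap E_\ell|/w_\ell.\tag{12}$$

*Proof of Theorem 3* For part 1, take $q=k$, $w_\ell=\ell$ and $N_\ell=E_\ell^m$. Use the $m$ coordinate projections $\pi_1,\dots,\pi_m$. Let $J_\ell=[\ell,\ell+1)$ for $\ell<k$, let $J_k=[k,\infty)$, and set $\xi_\ell=(1-1/m)\,k\,\mu(J_\ell)$. Then $w^\top\xi=(1-1/m)kH_k$.

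Fix $W\subseteq N$ and put $\theta_i=f_{\pi_i}(W)/k$. By (12), the $i$th projection of $W\cap N_\ell$ contains at most a fraction $\min\{1,\ell\theta_i\}$ of $E_\ell$. Using the arithmetic-geometric mean inequality, we find that the test point satisfies

$$\begin{aligned}
x(W)&\le\sum_\ell\xi_\ell\prod_i\min\{1,\ell\theta_i\}\le\frac1m\sum_i\sum_\ell\xi_\ell\min\{1,\ell\theta_i\}^m\\
&\le\frac1m\sum_i\Big(1-\frac1m\Big)k\int_0^\infty\min\{1,y\theta_i\}^m\,d\mu=\frac1m\sum_if_{\pi_i}(W).
\end{aligned}$$

The last step holds because the integral equals $\theta_im/(m-1)$. So the test point is in $Q_1$, and (8) proves part 1.

For part 2, Corollary 1 gives the upper bound $\rho_n$, which is $(1+o(1))\ln n$ by Theorems 1 and 2. For the lower bound, fix $\varepsilon\in(0,1)$ and a large $k$. Set

$$\beta=1+\varepsilon,\quad q=\lfloor\log_\beta k\rfloor,\quad d=\lceil q/\varepsilon\rceil,\quad w_\ell=\lfloor\beta^\ell\rfloor,\quad \xi_\ell=C\varepsilon\beta^{-\ell-1},$$

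where $C=k/(1+2\varepsilon)$. Take $|N_\ell|=kd$, and use all class-preserving maps.

Fix $W\subseteq N$. Let $k\theta$ be the average of $f_\pi(W)$ over $\pi$, and let $\omega_\ell=|W\cap N_\ell|/(kd)$. Averaging (12) gives

$$1-e^{-\omega_\ell d}\le1-(1-1/k)^{\omega_\ell kd}\le\beta^\ell\theta.$$

Suppose $\beta^{\ell+1}\theta\le1$. The inequality $-\ln(1-s)\le s/(1-s)$ yields $\omega_\ell d\le\beta^{\ell+1}\theta/\varepsilon$, so $\xi_\ell\omega_\ell\le C\theta/d$. Over the remaining classes, the $\xi_\ell$ form a geometric series with sum at most $C\beta\theta$. Hence

$$x(W)=\sum_\ell\xi_\ell\omega_\ell\le C\theta\,(q/d+\beta)\le k\theta,$$

and the test point is in $Q_1$. We have $w_\ell\ge\beta^\ell-1$, $\|\xi\|\le C$ and $q\varepsilon\ge\ln k-\varepsilon$. By (8),

$$\operatorname{gap}_1\ge\frac Ck\Big(\frac{q\varepsilon}\beta-1\Big)\ge\frac{\ln k}{(1+\varepsilon)(1+2\varepsilon)}-2.$$

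For fixed $\varepsilon$, the dimension is $qkd=O(k\ln^2k)$. Given a large $n$, choose $k=\lfloor n/\ln^3n\rfloor$. Pad the instance to dimension $n$ with variables that are constrained only by $0\le x_j\le1$ and are zero in the test point. Since $\ln k=(1-o(1))\ln n$ and $\varepsilon$ is arbitrary, part 2 follows. □

## 5 Separation algorithms

For $D=1$, the vectors $\psi(c/t)$ are multiples of incidence vectors of level sets of $c$. This leads to the following procedure, in which $P_i=\{x\ge0\mid A^ix\le b^i\}$.

**Algorithm 1** Approximate separation of cut inequalities

1. Maximize $c^\top x^*$ over $c,\eta^1,\dots,\eta^m\ge0$ subject to
$$c\le(A^i)^\top\eta^i\ \ (i\in[\![m]\!]),\qquad\sum_i\lambda_i^*(b^i)^\top\eta^i\le1,\qquad c^\top x^*\le k+1.$$
2. For each positive entry $t$ of the optimal $c$, test (2) for $W=\{j\mid c_j\ge t\}$.
3. Return a violated inequality if one was found. Otherwise report $(x^*/\rho_k,\lambda^*)\in P^{\rm emb}$.

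*Proof of Theorem 4* Algorithm 1 solves at most $mn+1$ linear programs of polynomial size. By duality, the first two groups of constraints in Step 1 express $\sum_i\lambda_i^*h_i(c)\le1$.

Suppose that no level set gives a violated inequality. Corollary 1, applied for every $z>0$, shows that the optimum is at most $\rho_k$. Letting $z\to0$ in the definition of $\rho_k$ gives $\rho_k\le k$, so the last constraint of Step 1 does not affect the optimum. By homogeneity, $c^\top x^*\le\rho_k\sum_i\lambda^*_ih_i(c)$ for all $c\ge0$. Proposition 1 now gives part 1.

The problem in part 2 is in NP, because each $f_i(W)$ is the value of a linear program. We reduce from vertex cover (Karp, 1972). Let a graph $(V,F)$ with $M=|F|$ edges and a bound $\kappa$ be given. We may assume $0\le\kappa\le M-2$. Orient the edges arbitrarily, and let $\delta^+(v)$ and $\delta^-(v)$ be the sets of edges leaving and entering $v$.

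There is one coordinate for each edge, and there are two coordinates $v',v''$ for each vertex $v$. Put $L'_v=\{v'\}\cup\delta^+(v)$ and $L''_v=\{v''\}\cup\delta^-(v)$. Define

$$\begin{aligned}
P_1&=\{x\ge0\mid x(L'_v)\le M,\ x(L''_v)\le M\ \ \forall v\in V\},\\
P_2&=\{x\ge0\mid x(F)\le M-\kappa-1,\ x_{v'}+x_{v''}\le2M+1\ \ \forall v\in V\}.
\end{aligned}$$

Then $P_1$ is 2-laminar and $P_2$ is 1-laminar. The matrix of $P_1$ is totally unimodular, so $f_1(W)$ is $M$ times the least number of sets $L'_v,L''_v$ covering $W$. The value $f_2(W)$ is the sum of the bounds of those sets in the description of $P_2$ that meet $W$.

Let $\lambda^*=(1/2,1/2)$, let $x^*_e=1/2$ on the edges, and let $x^*_{v'}=x^*_{v''}=M$. Inequality (2) is violated exactly when the integer

$$\Delta(W)=2x^*(W)-f_1(W)-f_2(W)$$

is positive. If $S$ is a vertex cover with $|S|\le\kappa$, then $W=F\cup\{v',v''\mid v\in S\}$ has $\Delta(W)\ge\kappa+1-|S|\ge1$.

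Conversely, suppose $\Delta(W)\ge1$, and fix a smallest cover of $W$ by sets $L'_v,L''_v$. We split $\Delta(W)$ into contributions. The contribution of a vertex $v$ is $2x^*(W\cap\{v',v''\})$, minus $M$ for each of its two sets in the cover, and minus $2M+1$ if $W$ meets $\{v',v''\}$. It is zero if neither set is used, at most $-M$ if exactly one is used, and at most $-1$ if both are used.

The edges contribute $|W\cap F|-(M-\kappa-1)<M$ if $W\cap F\ne\emptyset$, and zero otherwise. Hence $W\cap F\neq\emptyset$, and no vertex has exactly one set in the cover. The set $S$ of vertices with both sets in the cover therefore meets every edge of $W\cap F$. Moreover, $\Delta(W)\ge1$ implies $|S|+|F\setminus W|\le\kappa$. Adding one endpoint of each edge in $F\setminus W$ gives a vertex cover of size at most $\kappa$.

All numbers in the reduction are $O(M)$, so the problem is strongly NP-complete. □

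## 6 Final remarks

With one laminar family per alternative, the cut inequalities are exact and can be separated in polynomial time. A second family destroys exactness and makes exact separation NP-complete. Their strength, however, deteriorates only logarithmically in the number of families.

We have not determined $\Gamma(k,D)$ exactly for $D>1$. The infimum over $z$ of the bound in Corollary 1 is a natural candidate. For a fixed number $m\ge2$ of alternatives, we only know that the worst value of $\operatorname{gap}_1$ lies between $(1-1/m)H_k$ and $\rho_k$. Alternatives with an additional equation $\sum_jx_j=\alpha_i$, which Dobrovoczki and Kis also treat, would need a different measure of strength. Finally, Algorithm 1 relies on general linear programming, and it would be useful to obtain its guarantee by minimum cut computations.

## Appendix A Proofs of statements in Sect. 2

*Proof of Proposition 1* For fixed $\lambda$, the section of $P^{\rm emb}$ is the Minkowski sum $\sum_i\lambda_iP_i$. Its support function is $\sum_i\lambda_ih_i$. Decreasing a coordinate to zero preserves membership in $P_i$, so $h_i(c)=h_i(c_+)$. Also $c^\top x\le c_+^\top x$ for $x\ge0$. This proves part 1.

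Using $\sum_i\lambda_i=1$, write a valid inequality as $a^\top x\le d^\top\lambda$. Validity gives $d_i\ge h_i(a)=h_i(a_+)$. A positive multiple of $a_+$ lies in $A_D^n$. So on $Q_D$ we have $a^\top x\le a_+^\top x\le\sum_ih_i(a_+)\lambda_i\le d^\top\lambda$. □

*Proof of Proposition 2* The derivative of $(1+k/z)\ln(1+z)$ is $G(z)/z^2$, where

$$G(z)=\frac{z(z+k)}{1+z}-k\ln(1+z),\qquad G'(z)=\frac{z(z+2-k)}{(1+z)^2}.$$

We have $G(0)=0$, and $G(z)\to\infty$ as $z\to\infty$. For $k\ge3$, the infimum $\rho_k$ is therefore attained at the unique positive root $z$ of $G$, and $z>k-2$. For $k=2$ it is the limit at zero, and we set $z=0$. In both cases,

$$z\ge k-2,\qquad k\ln(1+z)=\frac{z(z+k)}{1+z},\qquad k\rho_k=\frac{(z+k)^2}{1+z}.\tag{A1}$$

Put $y_-=1/(z+k)$ and $y_+=(1+z)/(z+k)$. Then $(k-1)y_-+y_+=1$, $y_-\le1/k$ and $y_+\ge1/2$. The measure $\Pi^*$ is the sum of two parts.

The first part is zero for $k=2$. For $k\ge3$, the restriction of $\mu$ to $[y_-,y_+]$ has mass $z(z+k)/(1+z)$ and first moment $\ln(1+z)$. By (A1), its normalization has mean $1/k=y_-+(y_+-y_-)/k$. Theorem 5 provides a measure of the same mass on $\{\|y\|=1\}$ whose marginals all equal this restriction.

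For the second part, take for each $r\in[\![k]\!]$ the image of $\mu$ on $(y_+,1)$ under the map sending $y$ to the vector with $r$th entry $y$ and all other entries $s=(1-y)/(k-1)$. Add these $k$ measures. Every marginal of the sum equals $\mu$ on $(y_+,1)$. Its remaining mass lies in $(0,y_-)$, where the density at $s$ is

$$\frac{(k-1)^2}{y^2}\le\frac{(k-1)^2}{(1-y)^2}=\frac1{s^2},$$

because $y\ge1/2$.

Thus the common marginal $\sigma$ of $\Pi^*$ is at most $\mu$, and equals $\mu$ on $[y_-,1]\supseteq[1/k,1]$. By (A1), the total mass is

$$\frac{z(z+k)}{1+z}+k\Big(\frac{z+k}{1+z}-1\Big)=k(\rho_k-1).\qquad\square$$
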